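# Towards the Limits of Topic-Dependent Priors: Without Weight Decay, the Worst-Case Time-Uniform Constant of Langevin Pre-training Is Exponential in Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong et al. (2025) explain in-context learning through PAC-Bayesian bounds for next-token pre-training. They model training by continuous Langevin dynamics without weight decay. Their bounds contain an optimization factor that stays bounded as the training time $T'$ and the number of parameters $d$ grow. Two issues remain. **(a) Dependence on Model Size.** Earlier time-uniform bounds rely on a confining force, which these dynamics lack. **(b) Value of the Prior.** It is not known how much a prior trained on held-out topics can save.

For (a), we fix the temperature and consider bounded losses with bounded gradients. We show that the worst-case expected generalization gap on $n$ topics has order

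$$\min\Big\{1,\ \sqrt{\tfrac dn},\ \tfrac{\sqrt{d\log T'}}{n},\ \tfrac{e^{\Theta(d)}}{n}\Big\}.$$

The upper bound holds for all $T'\ge2$. The lower bound holds for large $n,d$ and $T'\ge\min(d,n^2)^C$. Thus a time-uniform $1/n$ bound exists, and its optimal constant is exponential in $d$.

For (b), take $d$ large, $d\le n\le e^{cd}$ and $T'\ge e^n$. In the worst case, every held-out prior pays expected KL divergence $\Omega(d)$, which a Gaussian prior attains without any data. The hard instances are smooth, specially constructed losses on which the diffusion runs a program with exponentially many states.

## 1 Introduction

A language model performs in-context learning (ICL) when it predicts well on prompts from topics absent from its training data. Gong et al. (2025) study this as a generalization problem for auto-regressive next-token prediction (AR-NTP). They train a posterior $\mu$ on $K-K'$ topics and a prior $\nu_J$ on the other $K'$ topics. The optimization-dependent part of their result is an estimate of the form

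$$D_{\rm KL}(\mu\,\|\,\nu_J)\lesssim\frac{\sigma^2\,C(1/N_{\rm param},T')}{K'},\qquad C(1/N_{\rm param},T')\le\tfrac\beta2e^{8\beta S}.\tag{1}$$

Here $S$ bounds the loss, $\sigma$ bounds its expected gradient, and $\beta$ is the inverse temperature. For fixed $S,\sigma,\beta$, the right side is bounded in both the training time and the model size $d=N_{\rm param}$.

The derivation of (1) uses a log-Sobolev inequality that Li et al. (2020) proved for dynamics with weight decay. The dynamics of Gong et al. have no such term, so the parameters spread over ever larger scales. This raises two questions:

***(a) How small can the optimization factor be, as a function of model size and training time?***

***(b) Can a better prior remove this dependence?***

For (a), the spreading itself matters. In high dimension the norm of the parameter grows almost deterministically, and small ripples in the loss can turn this growth into controlled motion of other coordinates. We use it to collect order $d$ units of Fisher information about the sample each time the training time doubles. The evidence can be retained for exponentially many doublings. For (b), our lower bound concerns the gap itself, so it constrains every held-out prior.

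Our contributions are as follows. The temperature and the bounds on the loss and its gradient are fixed throughout.

**1. A Lower Bound under AR-NTP.** We construct next-token problems that attain the rate in the abstract, for large $n,d$ and $T'\ge\min(d,n^2)^C$ (Theorem 4.1).

**2. A Limit on Every Held-Out Prior.** For large $d$ and $T'\ge d^C$, any valid factor in (1) is at least of order $\min\{d\log T',e^{cd}\}$. In particular, (1) is false without confinement (Corollary 4.2).

**3. Matching Upper Bounds.** The lower bound on the gap is optimal up to a constant factor and the constant in the exponent (Theorem 4.4).

## 2 Related Work

**Generalization of Langevin Dynamics.** Without confinement, Mou et al. (2018) bound the gap by $O(\sqrt{T'}/n)$. Time-uniform bounds have used dissipativity (Farghly and Rebeschini, 2021; Futami and Fujisawa, 2023) or weight decay (Li et al., 2020; Luo et al., 2022). Harel et al. (2025) obtain a dimension-free bound of order $\sqrt{(\beta S+\log n)/n}$ when a box constraint or weight decay matches the initialization. We treat the unconfined case at a given $d$. There we replace $\sqrt{T'}$ by $\sqrt{d\log T'}$, show that the growth eventually stops, and prove matching lower bounds.

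**Data-Dependent Priors.** Priors fitted to part of the sample are studied by Negrea et al. (2019), Dziugaite et al. (2021) and Luo et al. (2022). The last of these is the closest predecessor of (1). Livni and Moran (2020) give a learnable problem on which PAC-Bayes bounds with a fixed prior fail. In our examples the divergence is large because the algorithm overfits.

**From Heat Kernels to Computation.** Our upper bounds track the dimension in the theory of Nash (1958) and Aronson (1967). Guerra (2026) shows that the Hölder exponent in that theory can be exponentially small in the ellipticity constant. Our ellipticity is fixed.

Computation by thermal motion goes back to Bennett (1982). Abbe and Sandon (2020) emulate learning algorithms by gradient descent, and Liu (2025) simulates counter machines by a diffusion in a designed force field. Our force must be the gradient of a static potential bounded independently of the program length. We obtain it by homogenizing layered media (Bensoussan et al., 1978).

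## 3 Problem Setup

**Notations.** The constants $c,C>0$ depend only on $\beta,S,G$ below and may change between lines. We write $\varphi_s$ for the density of $\mathcal N(0,sI_d)$.

### 3.1 Pre-training under AR-NTP

The posterior is trained on $n=K-K'$ independent topics. An observation $z_i$ consists of a topic $w_i$ and its $N$ sequences. Its loss $\ell(\theta,z_i)$ is the average of

$$\log\frac{\mathbb P(x_{j+1}\mid x_{\le j},w_i)}{\mathbb P_\theta(x_{j+1}\mid x_{\le j},w_i)}$$

over these sequences and over $1\le j\le T$. Put

$$\widehat L(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i),\qquad L(\theta)=\mathbb E_z\,\ell(\theta,z).$$

Then $L$ is the two-level population loss of Gong et al. at prompt length $T_p=T$.

**Assumption 3.1 (Bounded Loss and Gradient).** Each $\ell(\cdot,z)$ is $C^1$ on $\mathbb R^d$, with $|\ell|\le S$ and $|\nabla\ell|\le G$.

**Embedding a General Loss.** Every loss $\ell\ge0$ on a finite set $\mathcal Z$ arises in this way. Let a topic $w\in\mathcal Z$ emit the sequence $(w,\mathsf a,\mathsf a,\dots)$. Let the model predict $\mathsf a$ with probability $e^{-\ell(\theta,x_1)}$ and another token $\mathsf b$ otherwise. Every scored token then has loss $\ell(\theta,w)$, whatever $N$, $T$ and $T_p$ are.

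### 3.2 Optimization and Generalization Gap

As in Gong et al., training follows

$$d\theta_t=-\nabla\widehat L(\theta_t)\,dt+\beta^{-1/2}dB_t,\qquad\theta_0\sim\mathcal N(0,I_d/\beta).\tag{2}$$

The posterior $\mu$ is the law of $\theta_{T'}$ given the sample. A *held-out prior* $\nu_J$ is any random distribution independent of $z_1,\dots,z_n$. A second run of (2) on $K'$ other topics is one example. Define

$$\mathrm{gap}=\mathbb E\big[L(\theta_{T'})-\widehat L(\theta_{T'})\big],\qquad\Phi_a=\min\Big\{1,\sqrt{\frac dn},\frac{\sqrt{d\log T'}}n,\frac{e^{ad}}n\Big\}.$$

## 4 Model Size Governs Long-Time Generalization

**Summary of Challenges.**

**(1) Memory without deep wells.** A bounded loss has no high barriers. We protect stored information by rewriting it repeatedly, with radial expansion as the driving force.

**(2) Exponentially weak signals.** The sample means to be detected can be far smaller than the homogenization error. Randomizing each measurement cancels all systematic errors exactly.

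**(3) No equilibrium.** The dynamics have no stationary distribution. For the upper bound we prove contraction in self-similar coordinates, at rate $e^{-O(d)}$ per doubling of time.

### 4.1 Lower Bound: Every Prior Pays for Model Size

**Theorem 4.1 (Size-Dependent and Time-Dependent Lower Bound).** There are $c,C>0$ such that, whenever $n,d\ge C$ and $T'\ge\min(d,n^2)^C$, some AR-NTP instance satisfies

$$\mathrm{gap}\ge c\,\Phi_c$$

for all $N,T,T_p$. Its loss is $C^\infty$, takes values in $[0,S]$, and has gradient and Hessian of norm at most $G$.

**Corollary 4.2 (Lower Bound for Held-Out Priors).** On this instance, every held-out prior satisfies

$$\mathbb E\,D_{\rm KL}(\mu\|\nu_J)\ge c\min\Big\{n,\ d,\ \frac{\min\{d\log T',e^{cd}\}}n\Big\}.$$

**Remark 4.3.** Take $K'=n$ and let $n$ grow. For large $d$ and $T'\ge d^C$, a bound $\mathbb E D_{\rm KL}\le\mathcal C(d,T')/K'$ then requires

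$$\mathcal C(d,T')\ge c\min\{d\log T',e^{cd}\}.$$

The high-probability form of (1) integrates to such a bound with bounded $\mathcal C$, so it cannot hold for (2). Gong et al. also let $S$ decrease with $d$ through a scaling law. Their estimate is stated for every $S$, and we hold $S$ fixed. The regularized results of Li et al. and Luo et al. are unaffected. The proofs are in Appendix B.

### 4.2 Upper Bound: The Growth Stops at an Exponential Level

**Theorem 4.4 (Size-Dependent and Time-Uniform Upper Bound).** Under Assumption 3.1, for all $n,d\ge1$ and $T'\ge2$,

$$|\mathrm{gap}|\le C\,\Phi_C.$$

Moreover, a Gaussian prior $\nu$ depending only on $d,T',\beta,S$ satisfies $D_{\rm KL}(\mu\|\nu)\le Cd$ for every sample. The constant $C$ does not depend on $G$.

**Remark 4.5 (Optimality Analysis).** Let $d$ be large, $n\ge d$ and $T'\ge d^C$. The two theorems give three regimes.

| Smallest of $\log T'$, $n$, $e^{cd}$ | Worst-case gap |
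|---|---|
| $\log T'$ | $\Theta(\sqrt{d\log T'}/n)$ |
| $n$ | $\Theta(\sqrt{d/n})$ |
| $e^{cd}$ | $e^{\Theta(d)}/n$ |

In particular, the supremum of $n\,|\mathrm{gap}|$ over instances, $n$ and $T'\ge2$ is $e^{\Theta(d)}$. On the hard instances of the second regime, no held-out prior improves on the Gaussian prior by more than a constant factor. This holds however many topics the prior has seen. Theorem 4.4 is proved in Appendix C.

## 5 Conclusion

Without weight decay, the worst-case constant in a $1/n$ bound grows like $\sqrt{d\log T'}$ after a polynomial initial period, and it saturates at $e^{\Theta(d)}$. Held-out priors cannot remove this growth.

Our results concern continuous-time training and constructed losses. We do not claim that transformers attain the lower bound. We also do not determine the constant in the exponent, or prove a matching upper bound on the divergence to the particular prior of Gong et al.

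## Appendix A. Normalization and Useful Lemmas

Put $X_t=\sqrt\beta\,\theta_{2t}$, $v(X,z)=2\beta\ell(X/\sqrt\beta,z)$ and $S_*=2\beta S$. Then

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim\varphi_1,\qquad V=\frac1n\sum_iv(\cdot,z_i),\tag{3}$$

and the final time is $t=T'/2$. It suffices to study the gap of $v$.

The semigroup $P_t$ of (3) is symmetric for $\mathfrak m=e^{-V}dx$, with Dirichlet form $\int|\nabla f|^2d\mathfrak m$. Parabolic rescaling preserves the bound on $|V|$.

We use four standard facts.

- **(F1)** On $\mathbb R^d$, $\|f\|_2^{2+4/d}\le(C/d)\|\nabla f\|_2^2\|f\|_1^{4/d}$ with an absolute constant $C$ (Nash, 1958; Carlen and Loss, 1993).
- **(F2)** If $|V|\le S_*$, the probability measure $\pi\propto e^{-V}\varphi_1$ satisfies $\mathrm{Ent}_\pi(f^2)\le2e^{2S_*}\int|\nabla f|^2d\pi$ (Gross, 1975; Holley and Stroock, 1987).
- **(F3)** For a held-out prior, $n\,\mathrm{gap}^2/(2S^2)\le I(z_{1:n};\theta_{T'})\le\mathbb E D_{\rm KL}(\mu\|\nu_J)$ (Xu and Raginsky, 2017).
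- **(F4)** If changing one observation moves $\mu$ by at most $\epsilon$ in $L^1$, then $|\mathrm{gap}|\le S\epsilon$ (the stability argument of Bousquet and Elisseeff, 2002).

**Lemma A.1 (Gaussian Upper Bound).** If $|V|\le S_*+1$, the transition density of (3) satisfies $p_t(x,y)\le C^d\varphi_{Ct}(y-x)$.

*Proof.* We check the dependence on $d$ in the method of Davies (1987), using an iteration as in Hebisch and Saloff-Coste (2001). Norms are taken with respect to $\mathfrak m$, for which (F1) holds with a larger $C$.

If $\|f\|_1=1$, then (F1) gives $\frac d{dt}\|P_tf\|_2^{-4/d}\ge c$. Duality and interpolation yield $\|P_t\|_{q\to\infty}\le(C/t)^{d/(2q)}$.

For bounded $\psi$ with $|\nabla\psi|\le a$, put $P_t^\psi=e^\psi P_te^{-\psi}$. The energy identity gives $\|P_t^\psi\|_{2\to2}\le e^{a^2t}$. For $f\ge0$ and $q\ge2$, Jensen's inequality and Cauchy–Schwarz give

$$(P_t^\psi f)^{q/2}\le P_t^{q\psi/2}(f^{q/2}),\qquad(P_t^\psi f)^2\le(P_t^{2\psi}f)(P_tf).$$

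The first inequality implies $\|P_t^\psi\|_{q\to q}\le e^{qa^2t/2}$. The second then implies $\|P_t^\psi\|_{q\to2q}\le e^{qa^2t}(C/t)^{d/(4q)}$.

Compose these bounds with $q=2^j$ and times $3\cdot4^{-j}t$, for $j\ge1$. This gives $\|P_t^\psi\|_{2\to\infty}\le(C/t)^{d/4}e^{3a^2t}$. By duality and a choice of $\psi$,

$$p_{2t}(x,y)\le(C/t)^{d/2}e^{6a^2t-a|x-y|}.$$

Optimizing over $a$ proves the lemma. ∎

Consequently, an initial density at most $C^d\varphi_C$ evolves into one at most $C^d\varphi_{C(1+t)}$. Also,

$$\mathbb P_x\big(|X_t-x|\ge a\sqrt{dt}\big)\le e^{-ca^2d}\qquad(a\ge C).\tag{4}$$

## Appendix B. Proof of Theorem 4.1 and Corollary 4.2

**Proof sketch.** The radius of a large block of coordinates crosses a sequence of shells. Ripples in each shell move the other coordinates. Five shells take one noisy vote on the sign of a sample mean and add it to a counter. At the end, the loss rewards agreement with the signs learned.

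### B.1 Averaging in One Shell

Set $\alpha=\min(S_*,1)/10$ and

$$\bar\sigma(A)=\frac1{2\pi}\int_0^{2\pi}e^{A\cos\omega}d\omega,\qquad\kappa(A)=1-\bar\sigma(A)^{-2},\qquad\kappa_0=\kappa(\alpha).$$

We have $\kappa'(A)>0$ for $A>0$, and $\kappa(A)\le A^2/2\le0.02$ on $[0,2\alpha]$.

Fix, in this order, a small $\gamma\le\kappa_0/2$, the length $\Lambda=\max(180/\kappa_0,24/\gamma)$, a small $\zeta$, and a small $c_1$. Then take $d$ large. The constants in $O(\zeta)$ and $O(\sqrt\zeta)$ do not depend on $\zeta$.

Let $\sqrt d\le k\le c_1d$. Write $X=(\xi,y)$, where

$$\xi=(x,x',u)\in\mathbb R^k\times\mathbb R^k\times\mathbb R,\qquad y\in\mathbb R^{D+1},\qquad D=d-2k-2\ge d/2.$$

Our potentials depend only on $\xi$ and $r=|y|$. The generator of $(\xi,r)$ is therefore $\Delta-\nabla V\cdot\nabla+(D/r)\partial_r$.

A *stage* occupies a shell $R\le r\le R+\Lambda'\lambda$. It has a unit $\lambda$ and a length $\Lambda'\in\{\Lambda,\Lambda^2\}$. We require

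$$\frac1{\zeta D}\le\varepsilon:=\frac R{D\lambda}\le\frac\zeta k.\tag{5}$$

Within a stage, measure $\xi$ in units of $\lambda$ and time $\tau$ in units of $\varepsilon\lambda^2$. Put $s=(r-R)/\lambda$ and $Y=(\xi,s)$. Consider the potential

$$V=A(s)\cos(\phi/\delta)+W(s),\qquad A=a\chi(s),\qquad\phi=s+\psi(\xi).\tag{6}$$

We call its first term a *ripple*. Here $a\in[\alpha/2,2\alpha]$ and $|\nabla\psi|\le1$. The smooth cutoff $\chi\in[0,1]$ is supported in $(1,\Lambda'-1)$, equals one on the *plateau* $[2,\Lambda'-2]$, and satisfies $|\chi'|\le2$. The first four derivatives of $W$ are bounded by a constant.

The generator of $Y$ is

$$\mathcal L=\frac\varepsilon{g\sigma}\mathrm{div}(g\sigma\nabla\cdot),\qquad g=\Big(1+\frac s{\varepsilon D}\Big)^De^{-W},\qquad\sigma=e^{-A\cos(\phi/\delta)}.$$

Define its average by

$$\bar{\mathcal L}F=\varepsilon\,\mathrm{div}(\mathsf M\nabla F)+b\,e_s\cdot\mathsf M\nabla F,\qquad\mathsf M=I-\eta\nabla\phi\nabla\phi^\top,\qquad\eta=\frac{\kappa(A)}{|\nabla\phi|^2},$$

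where $b=\varepsilon\,\partial_s\log(g\bar\sigma(A))\in[0.9,1.1]$.

Start $Y$ anywhere on $s=0$. Stop it when $s\in\{-1/4,\Lambda'\}$ or $\tau=4\Lambda'$. Let

$$N^F_\tau=F(Y_\tau)-F(Y_0)-\int_0^\tau\bar{\mathcal L}F(Y_{\tau'})\,d\tau',$$

and let $\|N^F\|$ be its largest magnitude up to the stopping time.

**Lemma B.1 (Averaging).** Let $\delta=d^{-C}$ with a sufficiently large fixed exponent. Suppose that $|\nabla F|\le2$, and that all partial derivatives of $F$ and $\psi$ of orders two to four are bounded by $d^4$. Then

$$\mathbb P\big(\|N^F\|>C\sqrt{\varepsilon l}\big)\le e^{-l}\qquad(l\ge1).$$

For a vector $F$ of $j$ coordinates, the same holds with threshold $C\sqrt{\varepsilon(j+l)}$. The constants do not depend on $\zeta$.

*Proof.* Treat $\omega=\phi/\delta$ as a separate periodic variable, and write $\langle\cdot\rangle$ for its average. For $F^\delta=F+\delta F_1(Y,\omega)+\delta^2F_2(Y,\omega)$, the flux is $\sigma\nabla F^\delta=J_0+\delta J_1+\delta^2\sigma\nabla F_2$, where

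$$J_0=\sigma(\nabla F+\nabla\phi\,\partial_\omega F_1),\qquad J_1=\sigma(\nabla F_1+\nabla\phi\,\partial_\omega F_2).$$

Since $\langle\sigma\rangle=\langle1/\sigma\rangle=\bar\sigma$, there is a periodic $F_1$ of mean zero with

$$\partial_\omega F_1=\frac{\nabla\phi\cdot\nabla F}{|\nabla\phi|^2}\Big(\frac1{\bar\sigma\sigma}-1\Big).$$

Then $\nabla\phi\cdot J_0$ is independent of $\omega$. This removes the term of order $1/\delta$ from $\mathcal LF^\delta$. Also, $\langle J_0\rangle=\bar\sigma\mathsf M\nabla F$.

Next choose a periodic $F_2$ of mean zero such that

$$g\,\partial_\omega(\nabla\phi\cdot J_1)=\frac\sigma{\bar\sigma}\mathrm{div}(g\langle J_0\rangle)-\mathrm{div}(gJ_0).$$

This is possible because the right side has mean zero. We integrate it once and choose the integration constant so that $\langle\partial_\omega F_2\rangle=0$. The term of order one in $\mathcal LF^\delta$ is now $\bar{\mathcal L}F$.

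The correctors and their first two derivatives involve at most four derivatives of $F,\phi,A,\log g$. They are formed by a fixed number of products, sums over at most $d$ indices, integrals in $\omega$, and divisions by quantities bounded below. They are therefore at most $d^{O(1)}$. It follows that

$$|F^\delta-F|+|\mathcal LF^\delta-\bar{\mathcal L}F|\le\delta d^{O(1)},\qquad|\nabla F^\delta|\le C.$$

Since $\varepsilon\ge1/d$, Itô's formula shows that $N^F$ is within $\sqrt\varepsilon$ of a continuous martingale with total quadratic variation at most $C\varepsilon$. The exponential martingale inequality gives the scalar bound. The vector bound follows from linearity in $F$ and a $1/2$-net of the sphere with at most $5^j$ points. ∎

### B.2 Three Operations

We use three kinds of stages.

- **Pull** a block $\xi_I$ of $j$ coordinates to a point $p$. Take $a=\alpha$ and $\psi=\sqrt{|\xi_I-p|^2+\varepsilon j}$.
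- **Measure** an amplitude $a$. Take $\psi=-u$ and length $\Lambda$. Define $u_a=\int_0^\Lambda\frac{\kappa(a\chi)}{2-\kappa(a\chi)}ds$, so that $du_a/da\ge c$.
- **Amplify** the sign of $u-u_\alpha$. Take $a=\alpha$, length $\Lambda$, and $\psi=-F_{\rm amp}$, where $F_{\rm amp}=\frac\varepsilon\gamma\log\cosh\frac{\gamma(u-u_\alpha)}\varepsilon$.

For a measuring stage, put $F_{\rm mea}=u-\int_0^s\frac\eta{1-\eta}$.

A stage *succeeds* if $\|N^F\|\le C\sqrt{\varepsilon k}$ for $F=Y$ and, where defined, for $F_{\rm mea}$ or $F_{\rm amp}$. This threshold is $O(\sqrt\zeta)$. By Lemma B.1, a stage fails with probability at most $e^{-k}$, from any starting point.

**Lemma B.2 (Operations).** A successful stage ends at $s=\Lambda'$. The block $\xi$ moves by at most $4\Lambda'+O(\sqrt\zeta)$, and the coordinates absent from $\psi$ move by $O(\sqrt\zeta)$ in norm. Moreover:

1. In a pull, let $e=C\sqrt{\varepsilon j}+\|N^{\xi_I}\|$. The distance $|\xi_I-p|$ never exceeds its initial value by more than $4e$. If it starts at most $\kappa_0\Lambda'/30$, it ends at most $4e$.
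2. A measurement increases $u$ by $u_a$, up to an error of at most $\|N^{F_{\rm mea}}\|$.
3. An amplification ends with $|u-u_\alpha|\ge2$. It preserves the sign of $u-u_\alpha$ if initially $|u-u_\alpha|>C\varepsilon+\|N^u\|$.

*Proof.* We have

$$\bar{\mathcal L}Y=b(e_s-\eta\nabla\phi)-\varepsilon\big[\mathrm{div}(\eta\nabla\phi)\nabla\phi+\eta\nabla^2\phi\,\nabla\phi\big].$$

This vanishes in the coordinates absent from $\phi$. If $\psi$ involves $j$ coordinates, the last term is at most an absolute constant times $\varepsilon(1+j\|\nabla^2\psi\|_{\rm op})$. That is $O(\sqrt{\varepsilon j})$ in a pull, and $O(\varepsilon+\gamma)$ otherwise.

Hence $\bar{\mathcal L}s\in[1/2,2]$ and $|\bar{\mathcal L}\xi|\le1$, which gives the first claims. It also shows that the process spends time at least $\Lambda'/4$ on the plateau, between its first visits to $s=3$ and $s=\Lambda'-2$.

(1) Write $Z=\xi_I-p=\widetilde Z+E$, where $E_0=0$, $|E|\le e$ and

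$$\widetilde Z'=-b\eta\,\frac Z{\sqrt{|Z|^2+\varepsilon j}}.$$

When $|\widetilde Z|\ge3e$, we have $\widetilde Z\cdot Z\ge\frac23|\widetilde Z|^2$ and $\sqrt{|Z|^2+\varepsilon j}\le\frac53|\widetilde Z|$. Thus $|\widetilde Z|'\le-\frac25b\eta$. Since $b\eta\ge\kappa_0/3$ on the plateau, both claims follow.

(2) Direct computation gives $\mathsf M\nabla F_{\rm mea}=\big(1-\frac\eta{1-\eta}\big)e_u$. Here $\eta$ depends only on $s$, so $\bar{\mathcal L}F_{\rm mea}=0$.

(3) Write $F=F_{\rm amp}$, so that $|F'|\le1$ and $\varepsilon F''=\gamma(1-F'^2)$. Then

$$\bar{\mathcal L}F=\varepsilon\partial_u(F'-\eta F'^3)+(b+\varepsilon\partial_s)(\eta F'^2)\ge\frac\gamma2(1-F'^2)+\frac{\kappa(A)}3F'^2-C\varepsilon.$$

This is at least $-C\varepsilon$ everywhere and at least $\gamma/2-C\varepsilon$ on the plateau. At the end, therefore,

$$|u-u_\alpha|\ge F\ge\gamma\Lambda/8-O(\sqrt\zeta)\ge2.$$

Finally,

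$$\bar{\mathcal L}u=\eta F'\Big(b-\frac{2\gamma(1-F'^2)}{1+F'^2}\Big)+O(\varepsilon).$$

The first term has the sign of $u-u_\alpha$. Under the stated condition, $u$ cannot reach $u_\alpha$. ∎

### B.3 A Loss That Learns Signs

For a sample in $\{\pm1\}^m$, write $\bar z$ for its mean and $\bar z^{(i)}$ for the coordinates of the mean.

**Proposition B.3.** Let $d$ be large, $t\ge d^C$ and $\sqrt d\le k\le c_1d$. Let the positive integers $m,Q$ satisfy

$$m\le k/4,\qquad Q\le2^{k/4},\qquad mQk\le c_1d\log t.$$

Fix $h:\{\pm1\}^m\times\{\pm1\}^m\to[-1,1]$. There is a random smooth loss $v$, drawn independently of the sample, with $|v|\le3\alpha$ and with gradient and Hessian of norm at most $1/d$.

For every sample, there are a random vector $\hat z\in\{\pm1\}^m$ and an event $\mathcal E$ of probability at least $1-e^{-k/2}$ such that:

1. on $\mathcal E$, the quantity $v(X_t,z)+\alpha h(\hat z,z)$ does not depend on $z$;
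2. for every $i$, $\ \mathbb P\big(\mathcal E,\ \hat z^{(i)}\bar z^{(i)}<0\big)\le\exp\big(-c_2Q\min\{1,k(\bar z^{(i)})^2\}\big)$.

Here $c_2>0$ is a constant, and probabilities are over $v$ and the diffusion.

*Proof.* **Step 1: States.** A state $q$ consists of a vector in $\{\pm1\}^m$ and a counter in $\{-Q,\dots,Q\}$. There are at most $2^k$ states.

By volume, a maximal 1-separated subset of the ball of radius 2 in $\mathbb R^k$ has at least $2^k$ points. Choose one containing $0$. Assign distinct points $p_q$ to the states, with $0$ assigned to an initial state whose counter is zero.

Let $\vartheta$ be a smooth radial cutoff on $\mathbb R^k$, equal to one within radius $1/4$ and zero outside radius $0.4$. For $o=\pm1$, let $\vartheta_o(u)$ be a smooth cutoff equal to one when $o(u-u_\alpha)\ge1$ and zero when $o(u-u_\alpha)\le1/2$.

**Step 2: Rounds.** Put $\varepsilon_0=\zeta/(2k)$ and $\lambda(r)=r/(\varepsilon_0D)$. A round with inner radius $R$ has five adjacent stages, all with unit $\lambda(R)$. The first has length $\Lambda^2$ and the others have length $\Lambda$. In round $j$, the loss $v(\cdot,z)$ on these stages is:

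1. the ripple that pulls $u$ to $0$;
2. the ripple that measures an amplitude $a_j(z)$;
3. the amplifying ripple;
4. the sum over $q,o$ of $\vartheta(x-p_q)\vartheta_o(u)$ times the ripple that pulls $x'$ to $p_{{\rm next}_j(q,o)}$;
5. the sum over $q$ of $\vartheta(x'-p_q)$ times the ripple that pulls $x$ to $p_q$.

The summands have disjoint supports. A round multiplies the radius by $1+(\Lambda^2+4\Lambda)/(\varepsilon_0D)=1+\Theta(k/d)$. For small $c_1$, this factor is $1+O(\zeta)$ and (5) holds.

There are $m$ blocks of $Q$ *working rounds*. For round $j$ in block $i$, set

$$a_j(z)=\alpha+U_j+\tfrac\alpha4\varsigma_jz^{(i)}.$$

The $\varsigma_j$ are independent fair signs. The $U_j$ are independent and uniform on $[-10w,10w]$, where $w=C_*/\sqrt k$ and $C_*$ is chosen in Step 5. For large $d$, all amplitudes lie in $[\alpha/2,2\alpha]$. The ripple is linear in its amplitude, so the empirical potential measures $a_j(\bar z)$.

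The map ${\rm next}_j$ adds $\varsigma_jo$ to the counter. In the last round of block $i$, it then stores the counter's sign in coordinate $i$ and resets the counter. Ties and unreachable transitions are resolved arbitrarily. A *holding round* has $a_j=\alpha$ and leaves the state unchanged.

**Step 3: Layout.** There are constants $b_0,b_1>0$, depending only on $S_*$, such that

$$r_t\ge b_0\sqrt{dt},\qquad\max_{t'\le t}r_{t'}<b_1\sqrt{dt}\tag{7}$$

with probability at least $1-3e^{-d}$. Indeed, Lemma A.1 bounds the probability that the first inequality fails by $C^d(Cb_0)^{D+1}$. By (4) and the strong Markov property, the second fails with probability at most $2\,\mathbb P(|X_t|\ge b_1\sqrt{dt}/2)$.

Set $v=0$ for $r\le R_0$. Moving outward, place the following adjacent shells.

- First come stages of length $\Lambda$ that pull all of $\xi$ to $0$. They have $\varepsilon=2^{-i}\varepsilon_0$ for $i=i_0,\dots,0$, where $i_0$ is the largest integer allowed by (5). The first unit is at least $\zeta R_0/2$. Together they increase the radius by a factor of at most $e^{2\Lambda\zeta}\le2$.
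- Next come the $mQ$ working rounds. Choose $R_0$ so that they end at radius $b_0\sqrt{dt}/4$.
- Last come $O(d/k)$ holding rounds, which reach radius $b_1\sqrt{dt}$. There are no ripples beyond them.

Finally add the readout term

$$-\alpha\,\chi_{\rm out}\big(r/\sqrt{dt}\big)\sum_q\vartheta\big(x/\lambda(r)-p_q\big)\,h(\hat z_q,z).$$

Here $x$ is in the original units and $\hat z_q$ is the vector stored in $q$. The smooth cutoff $\chi_{\rm out}$ equals one on $[b_0,b_1]$ and is supported in $(b_0/2,2b_1)$.

The resulting $v$ is smooth and $|v|\le3\alpha$. For small $c_1$,

$$R_0\ge c\sqrt{dt}\,e^{-CmQk/d}\ge t^{1/4}.$$

Every unit is at least $R_0/d$, and derivatives in local coordinates are at most $d^{O(1)}$. The derivative bounds follow from $t\ge d^C$.

**Step 4: Execution.** Until $r$ reaches $R_0$, the blocks $\xi$ and $y$ are independent Brownian motions. Except with probability $Ce^{-k}$, the radius starts below $R_0$ and reaches it by time $R_0^2/D$, and at that moment

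$$|\xi|\le CR_0\sqrt{k/d}\le\zeta R_0/2.$$

Thus $|\xi|\le1$ in the first unit. Each successful initial stage reduces $|\xi|$ to $O(\sqrt\zeta)$, and each change of unit at most doubles it.

Couple each stage with the process for (6), driven by the same noise. They coincide as long as the potentials agree. The unit of a stage is at most twice the preceding unit, so $-1/4\le s\le0$ contains no ripple. Wherever the cutoff in $x$ equals one, the readout has the form $W(s)$. It therefore suffices to check that the relevant cutoffs remain equal to one.

Suppose a round starts with $x,x'$ within $O(\sqrt\zeta)$ of $p_q$ and with $|u|\le6\Lambda$. If its stages succeed, Lemma B.2 gives the following.

- The first stage resets $u$, since $\kappa_0\Lambda^2/30\ge6\Lambda$.
- The third stage ends with $|u|\le5\Lambda$ and $o(u-u_\alpha)\ge2$ for some sign $o$.
- During the fourth stage, $x$ and $u$ stay where their cutoffs equal one. The block $x'$ starts within distance 6 of its target and ends within $O(\sqrt\zeta)$.
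- The fifth stage brings $x$ to the same target in the same way.

The final errors do not depend on the initial errors, and the change of unit adds $O(\zeta)$. The hypothesis therefore holds for the next round. During holding rounds, $x$ remains within $O(\sqrt\zeta)$ of the same point throughout.

Let $\mathcal E$ be the event that the Brownian phase behaves as above, all stages succeed, and (7) holds. There are at most $Ck^22^{k/4}$ stages, so $\mathbb P(\mathcal E^c)\le e^{-k/2}$.

Let $\hat z$ be the final stored vector, defined arbitrarily after a failure. On $\mathcal E$, time $t$ falls within a holding round and $\chi_{\rm out}=1$. This proves (1).

**Step 5: Votes.** Condition on the sample and on the history up to the start of working round $j$, with no failure so far. This history is independent of $(U_j,\varsigma_j)$.

Let $o_j$ be the sign produced by the first three stages, and put $o_j=0$ if one of them fails. Write $f(a)$ for its conditional mean when the measured amplitude is $\alpha+a$.

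Apply the scalar bound of Lemma B.1 to $u$, $F_{\rm mea}$ and $u$ in these three stages. With probability at least $0.95$, all three errors are $O(k^{-1/2})$. Lemma B.2 and $du_a/da\ge c$ then show, for a large constant $C_*$, that

$$\mathrm{sign}(a)f(a)\ge0.8\qquad\text{whenever }|a|\ge w.$$

The random offset removes any need to know $f$ on $[-w,w]$. This is the idea of dithering (Gray and Stockham, 1993). Put $a=\alpha\bar z^{(i)}/4$. Then

$$\mathbb E[\varsigma_jo_j\mid\text{history}]=\tfrac12\mathbb E[f(U_j+a)-f(U_j-a)],$$

which is odd in $a$. For $0\le a\le9w$, it equals

$$\frac1{40w}\Big(\int_{10w-a}^{10w+a}f-\int_{-10w-a}^{-10w+a}f\Big)\ge0.08\,\frac aw.$$

For $a>9w$, it is at least $0.9\cdot0.8-0.1$.

Hence $\mathrm{sign}(\bar z^{(i)})\varsigma_jo_j$ has conditional mean at least $c\min\{1,\sqrt k|\bar z^{(i)}|\}$. Define this variable to be one in rounds after a failure. Azuma's inequality over block $i$ proves (2). ∎

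### B.4 From Learned Signs to the Gap

If $d>n^2$, use only $n^2$ coordinates. The rate to be proved is still constant, so we may assume $d\le n^2$. Put

$$k=\min\{n,\lfloor c_1d\rfloor\}\ge\sqrt d,\qquad\Gamma=\min\{d\log t,e^{c_1d/10}\}.$$

Fix a large constant $A_0$ and let $c_3=c_1/(8A_0)$.

**Case 1: $n\le c_3\Gamma$.** Take

$$m=\lfloor c_3\min\{k,\Gamma/n\}\rfloor,\qquad Q=\lceil A_0n/k\rceil.$$

Either $n=k$, or $k=\lfloor c_1d\rfloor$ and $n\le e^{c_1d/10}$. In both cases $2A_0n\le2^{k/4}$ for large $d$. Also, $mQk\le2A_0c_3\Gamma$. Thus Proposition B.3 applies.

Let $z$ be uniform on $\{\pm1\}^m$. The second and fourth moments give $(3n)^{-1/2}\le\mathbb E|\bar z^{(i)}|\le n^{-1/2}$. By (2) of the proposition,

$$\mathbb E[\hat z^{(i)}\bar z^{(i)}]\ge\frac1{\sqrt{3n}}-\frac{2e^{-c_2A_0}}{\sqrt n}-\frac2{\sqrt{c_2A_0n}}-2e^{-k/2}\ge\frac1{2\sqrt n}.$$

Let $h(z',z)$ be $\langle z',z\rangle/(M\sqrt m)$ clipped to $[-1,1]$, and put

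$$\mathcal R(z',z)=\langle z',z\rangle/\sqrt m-Mh(z',z).$$

For fixed $z'$, both $h$ and $\mathcal R$ are symmetric random variables. By Hoeffding's inequality, an absolute constant $M$ ensures $\mathbb E[\mathcal R^2e^{8|\mathcal R|}]\le1/64$. Thus $\mathbb Ee^{l\mathcal R}\le e^{l^2/128}$ for $0\le l\le8$. Taking $l=8\sqrt{m/n}$ gives

$$\mathbb E\max_{z'}\frac1n\sum_i\mathcal R(z',z_i)\le\frac{m\log2}{nl}+\frac l{128}\le\frac14\sqrt{\frac mn}.$$

By (1) of the proposition, the gap averaged over $v$ is at least

$$\frac\alpha{4M}\sqrt{\frac mn}-Ce^{-k/2}\ge c\min\Big\{1,\sqrt{\frac dn},\frac{\sqrt\Gamma}n\Big\}.$$

**Case 2: $n>c_3\Gamma$.** Since $\Gamma/d\to\infty$, we have $k=\lfloor c_1d\rfloor$. Take $m=1$, $Q=\lfloor c_1\Gamma/k\rfloor$ and $h(z',z)=z'z$. Let $z\in\{\pm1\}$ have mean $p$.

Set $p_*=A_1/\sqrt\Gamma\le1/2$, with $A_1$ a large constant. For $p=\pm p_*$, Chebyshev's inequality gives

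$$\mathbb P(|\bar z-p|>p_*/2)\le\frac4{c_3A_1^2}.$$

By (2), with probability at least $0.9$, the event $\mathcal E$ holds and $\hat z=\mathrm{sign}(p)$.

Write $v=v_0+zv_1$, and let $\Psi(p)=\mathbb E_p\,v_1(X_t)$, which is a polynomial in $p$. We have $|v_1|\le3\alpha$, and $v_1(X_t)=-\alpha\hat z$ on $\mathcal E$. Hence $\Psi(-p_*)-\Psi(p_*)\ge\alpha$. Differentiating the sample likelihood gives

$$\mathrm{gap}=\mathbb E_p[(p-\bar z)v_1(X_t)]=-\frac{1-p^2}n\Psi'(p).$$

By the mean value theorem, this is at least $c\sqrt\Gamma/n$ for some $|p|\le p_*$.

In either case, fix a realization of $v$ whose gap is at least the average. Add $S_*/2$, undo the normalization, and apply the embedding of Section 3.1. This proves Theorem 4.1. Corollary 4.2 follows from (F3). ∎

## Appendix C. Proof of Theorem 4.4

**Proof sketch.** Lemma A.1 gives the term $\sqrt{d/n}$. Analytic dependence on the potential gives $\sqrt{d\log T'}/n$. An overlap estimate shows that old perturbations are forgotten, which gives $e^{Cd}/n$.

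### C.1 Sensitivity over a Finite Time

**Lemma C.1.** Suppose $|V_0|,|V_1|\le S_*$ and $\|V_1-V_0\|_\infty\le\epsilon$. Start both diffusions from a probability density $f_0\le C^d\varphi_C$. With $H=d\log(3+t)$ and $R=\sqrt{d(1+t)}$, their densities at time $t$ satisfy

$$\int(1+|x|/R)\,|p^{V_1}-p^{V_0}|\,dx\le C\epsilon\sqrt H.$$

*Proof.* We combine holomorphic perturbation (Kato, 1966) with an $L^q$ sector estimate of the kind in Liskevich and Perelmuter (1995). Put $\eta=1/(3\sqrt H)$ and $q=1+1/H$. If $\epsilon\ge\eta/4$, the claim follows from Lemma A.1, so assume otherwise.

**Complex potentials.** For complex $|z|<\eta$, define

$$m_z=e^{-V_0-z(V_1-V_0)/\epsilon},\qquad\mathcal A_z=-m_z^{-1}\mathrm{div}(m_z\nabla\cdot).$$

Then $|\arg m_z|\le\eta\le1/3$ and $c\le|m_z|\le C$.

For $|\arg\lambda|\le2\pi/3$, the form $\int m_z(\lambda u\bar v+\nabla u\cdot\nabla\bar v)$ is coercive after multiplication by $e^{-i\arg\lambda/2}$. By Lax–Milgram, $(\lambda+\mathcal A_z)^{-1}$ exists on $L^2$, has norm at most $C/|\lambda|$, and is holomorphic in $z$. Thus

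$$p^z=m_ze^{-t\mathcal A_z}(f_0/m_z)$$

is holomorphic with values in $L^2$. For real $z$, it is the density of the corresponding diffusion.

**Resolvent in $L^q$.** Let $\lambda=\lambda_0(1+iy)$ with $\lambda_0>0$ and $y\ne0$. Let $u=(\lambda+\mathcal A_z)^{-1}f$ with $f\in L^2\cap L^q$. Test the equation against $\bar u\rho$, where $\rho=(|u|^2+\iota)^{(q-2)/2}$ and $\iota>0$.

Writing $\bar u\nabla u/|u|=a+ib$, we get

$$\nabla u\cdot\nabla(\bar u\rho)=\rho\big[(q_*-1)|a|^2+|b|^2+i(q_*-2)\,a\cdot b\big]$$

for a function $q_*\in[q,2]$. The argument of this number has magnitude at most $\arctan(\sqrt H/2)\le\pi/2-3\eta$.

Multiply the tested equation by $e^{-2i\eta\,\mathrm{sign}(y)}$ and take real parts. The gradient term is nonnegative, so

$$\lambda_0(\cos3\eta+|y|\sin\eta)\int|m_z||u|^2\rho\le\int|m_z||f||u|\rho.$$

Use Hölder's inequality and $(|u|\rho)^{q/(q-1)}\le|u|^2\rho$, then let $\iota\to0$. On $L^q(|m_z|dx)$ this gives

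$$\|(\lambda+\mathcal A_z)^{-1}\|\le\frac1{\lambda_0(\cos3\eta+|y|\sin\eta)}.$$

**Semigroup in $L^q$.** For $j=\lceil\eta^{-2}\rceil$, Laplace inversion gives

$$e^{-t\mathcal A_z}=\frac{(j-1)!}{2\pi i\,t^{j-1}}\int_{\mathrm{Re}\,\lambda=j/t}e^{\lambda t}(\lambda+\mathcal A_z)^{-j}d\lambda.$$

Its norm is therefore at most

$$\frac{j!\,e^j}{\pi j^j}\cdot\frac{(\cos3\eta)^{1-j}}{(j-1)\sin\eta}\le C.$$

Since $\|f_0\|_q\le\|f_0\|_\infty^{1/(H+1)}\le C$, we obtain $\|p^z\|_q\le C$.

**Return to $L^1$.** Let $\Omega_0=\{|x|\le R\}$ and $\Omega_i=\{2^{i-1}R<|x|\le2^iR\}$ for $i\ge1$. Their volumes are at most $(C4^i(1+t))^{d/2}$. Hölder's inequality gives $\|p^z\|_{L^1(\Omega_i)}\le C2^i$. Cauchy's estimate then gives

$$\|\partial_z^2p^z\|_{L^1(\Omega_i)}\le C2^i/\eta^2\qquad(|z|\le\eta/2).$$

For real $z$, Lemma A.1 also gives $\|p^z\|_{L^1(\Omega_i)}\le C2^{-7i}$. Taylor's formula with step $2^{-4i}\eta/4$ yields

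$$\|\partial_zp^z\|_{L^1(\Omega_i)}\le C2^{-3i}/\eta\qquad(0\le z\le\eta/4).$$

Sum with weights $1+2^i$ and integrate over $0\le z\le\epsilon$. ∎

### C.2 Overlap of Transition Laws

**Lemma C.2.** For each $a\ge1$ there is a constant $C_a$, independent of $d$, with the following property. If $|V|\le S_*$ and $|x|,|x'|\le a\sqrt d$, then

$$\int\min\{p_2(x,y),p_2(x',y)\}\,dy\ge e^{-C_ad}.$$

*Proof.* We bound Nash's logarithmic functional using Gross's device of a varying exponent. Let $\pi$ be as in (F2). For $0\le\tau\le1$ and $0<\iota\le1$, put

$$h_\tau=e^Vp_{1+\tau}(x,\cdot)+\iota.$$

This solves $\partial_\tau h=\Delta h-\nabla V\cdot\nabla h$, and $\iota\le h\le C^d$.

Let $q=q_0(1-\tau)$, with a small constant $q_0\le1/2$. Define

$$\pi_q\propto h^q\pi,\qquad I=\int|\nabla\log h|^2d\pi_q,\qquad\mathcal K=D_{\rm KL}(\pi_q\|\pi).$$

By (F2), $\mathcal K\le Cq^2I$. The variational formula for entropy, applied to $|y|^2/4$, gives $\int|y|^2d\pi_q\le4\mathcal K+Cd$. Integration by parts gives

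$$\frac d{d\tau}\Big(\frac1q\log\int h^qd\pi\Big)=\frac{q'}{q^2}\mathcal K+(1-q)I+\int y\cdot\nabla\log h\,d\pi_q.$$

The last integral is at least $-I/4-\int|y|^2d\pi_q$. The derivative is therefore at least

$$\big(\tfrac14-Cq_0-Cq_0^2\big)I-Cd\ge-Cd.$$

By (4), $p_1(x,\cdot)$ has mass at least $1/2$ within radius $(a+C)\sqrt d$. Hence

$$\int h_0^{q_0}d\pi\ge C^{-d}\int h_0\,d\pi\ge e^{-C_ad}.$$

Integrate in $\tau$, let $\tau\to1$, and then let $\iota\to0$. For $g=e^Vp_2(x,\cdot)$, this gives $\int\log g\,d\pi\ge-C_ad$. The same holds for $\tilde g=e^Vp_2(x',\cdot)$.

Both functions are at most $C^d$, so $\log\min(g,\tilde g)\ge\log g+\log\tilde g-Cd$. Jensen's inequality gives $\int\min(g,\tilde g)\,d\pi\ge e^{-C_ad}$. The density of $\pi$ is at most $C$, which completes the proof. ∎

### C.3 Completing the Proof

The bound $|\mathrm{gap}|\le2S$ is immediate. By Lemma A.1, the law of $X_t$ has divergence at most $Cd$ from $\varphi_{C(1+t)}$. This proves the claim about the Gaussian prior, and (F3) gives $|\mathrm{gap}|\le C\sqrt{d/n}$.

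Changing one observation changes $V$ by at most $\epsilon=2S_*/n$. Lemma C.1 and (F4) give $|\mathrm{gap}|\le C\sqrt{d\log T'}/n$.

For the time-uniform bound, we follow the contraction argument of Hairer and Mattingly (2011). Write $t=4^Jt_0$ with $1\le t_0<4$. Put $t_j=4^jt_0$ and $Y_j=X_{t_j}/\sqrt{t_j}$. The kernel $\mathsf K_j$ from $Y_j$ to $Y_{j+1}$ runs a diffusion with potential bounded by $S_*$ for time 3, and then divides by 2.

Let $U(y)=|y|/\sqrt d$. By (4), there is $C_0\ge1$ with

$$\mathsf K_jU\le U/2+C_0.$$

Overlap cannot decrease with time. By Lemma C.2, the laws $\delta_y\mathsf K_j$ and $\delta_{y'}\mathsf K_j$ therefore overlap by at least $\varrho=e^{-Cd}$ whenever $\Sigma:=U(y)+U(y')\le8C_0$.

Put $\varsigma=\varrho/(2C_0)$ and $\|\nu\|_*=\int(1+\varsigma U)\,d|\nu|$. For $y\ne y'$ we have $\|\delta_y-\delta_{y'}\|_*=2+\varsigma\Sigma$, while

$$\|(\delta_y-\delta_{y'})\mathsf K_j\|_*\le\begin{cases}2-\varrho+\varsigma\Sigma/2,&\Sigma\le8C_0,\\2+3\varsigma\Sigma/4,&\Sigma>8C_0.\end{cases}$$

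In the second case $\varsigma\Sigma>4\varrho$. Both bounds are therefore at most $(1-\varrho/6)(2+\varsigma\Sigma)$. Pairing positive and negative parts extends this contraction to every difference of probability measures.

Let $\Delta_j$ be the $\|\cdot\|_*$ distance between the laws of $Y_j$ for two samples differing in one observation. Both laws have density at most $C^d\varphi_C$, uniformly in $j$. Lemma C.1, applied over times at most 4, gives

$$\Delta_0\le C\epsilon\sqrt d,\qquad\Delta_{j+1}\le(1-\varrho/6)\Delta_j+C\epsilon\sqrt d.$$

Hence $\Delta_J\le C\epsilon\sqrt d/\varrho\le e^{Cd}/n$. Applying (F4) proves Theorem 4.4. ∎
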